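# A multiplicative strategy for any bandit problem with nonnegative rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems whose rewards are nonnegative, with no bound on their range, scale or moments. We show that any such problem reduces to a version with Bernoulli rewards, whatever the arms, the contexts and the competing policies. From strategies for this version, we build one that earns a fraction $1/(1+\gamma)$ of the reward of every policy, once a given number of the largest rewards of that policy are set aside. For the usual rates, this number exceeds the additive term of the Bernoulli version by at most two logarithmic factors, and one logarithm is necessary in general. The reduction is applied to contextual bandits, concave rewards and Gamma rewards.

**Keywords:** Multi-armed bandits, unbounded rewards, multiplicative regret, black-box reductions

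## 1. Introduction

Most bandit strategies must be told how large rewards can be. An exception is Γ-UCB (Geist, 2015), which extends the strategy of Jouini and Moy (2012) from exponential to Gamma rewards. Its index is a multiple of the sample mean. It therefore needs no scale, and its regret bound is proportional to the mean of the best arm. Geist asked which other distributions allow a multiplicative strategy, and expected the answer to depend on their cumulant generating function.

We ask this question about the guarantee: when can a player who knows no scale have a regret that is small relative to the rewards of its competitor? Something must be conceded. If one huge reward is hidden in one of $K$ arms, no strategy can secure more than a fraction $1/K$ of it. We concede a fixed number of the competitor's largest rewards, and show that nonnegativity is then enough. Rewards may be chosen by an adversary, and the size of those that the competitor does not collect plays no role in the bound.

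Earlier work removes parts of the boundedness assumption for specific problems. With $K$ arms, one can adapt to an unknown common range (Hadiji and Stoltz, 2023; Chen and Zhang, 2024), exploit known individual ranges (Bubeck et al., 2017), or handle heavy tails (Bubeck et al., 2013; Genalti and Metelli, 2026). Our main result, Theorem 1, is a single reduction that applies to any set of arms, any class of policies and any constraint on the reward laws of a round. It uses strategies for Bernoulli rewards as black boxes.

## 2. Stack(N) and Lift(ε)

A *problem* consists of a set $\mathcal A$ of arms, a set $\Pi$ of policies (maps from contexts to arms), and a set $\mathcal F$ of pairs $(z,\nu)$. Here $z$ is a context and $\nu=(\nu_i)_{i\in\mathcal A}$ is a family of probability measures on $\mathbb R_+$. Spaces are standard Borel and maps are measurable.

The game lasts at most $n$ rounds. Before round $t$, the environment either ends the game or picks $(z_t,\nu_t)\in\mathcal F$. It knows the past arms and rewards, and it may randomize privately. The player sees $z_t$, draws an arm $I_t$, and observes a reward $X_t\sim\nu_{I_t,t}$. By conditioning, any strategy can be written as a map from its history $(z_s,I_s,X_s)_{s<t}$ and from $z_t$ to a law on $\mathcal A$. We use black boxes in this form.

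Sums over $t$ range over the rounds actually played. Let $S_t=\sum_{s\le t}X_s$, and let $S$ be the final total. For $\tau>0$, define the truncated means

$$\mu^\tau_{i,t}=\int\min(x,\tau)\,\nu_{i,t}(dx),\qquad \mu^\tau_{\pi,t}=\mu^\tau_{\pi(z_t),t}.$$

We call a strategy *$(\gamma,B)$-multiplicative*, with $B\ge0$, if for every environment, every $\pi\in\Pi$ and every $\tau>0$,

$$\mathbb E\Big[\sum_t\mu^\tau_{\pi,t}\Big]\le(1+\gamma)\,\mathbb E[S]+B\tau. \tag{1}$$

Since the player is not given $\tau$, we can optimize over it. Suppose first that contexts and rewards are fixed in advance, and let $x_{(1)}\ge x_{(2)}\ge\dots$ be the sorted rewards of $\pi$. Taking $\tau=x_{(\lceil B\rceil+1)}$ gives

$$\mathbb E[S]\ge\frac1{1+\gamma}\sum_{j>\lceil B\rceil}x_{(j)}, \tag{2}$$

which is trivial when the sum is zero. More generally, let $\mu_{\pi,t}$ be the untruncated mean and assume that $G_\pi=\mathbb E[\sum_t\mu_{\pi,t}]$ is finite. The regret $R_n(\pi)=G_\pi-\mathbb E[S]$ is positive only if $\mathbb E[S]<G_\pi$, so (1) gives

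$$R_n(\pi)\le\gamma G_\pi+\inf_{\tau>0}\Big(B\tau+\mathbb E\Big[\sum_t(\mu_{\pi,t}-\mu^\tau_{\pi,t})\Big]\Big). \tag{3}$$

A *coin at scale $u$* for a reward $X$ is a Bernoulli variable with parameter $\min(X/u,1)$. The *coin problem* has the same arms and policies as the original one. Its pairs are obtained by choosing a pair of $\mathcal F$ and a scale $u>0$, then replacing each reward by its coin at scale $u$. An *$(\epsilon,B)$ coin strategy* satisfies (1) on the coin problem with $\gamma=\epsilon$ and $\tau=1$. This is a classical type of bound for bounded gains (Auer et al., 2002), in which $B=D/\epsilon$ corresponds to a regret of order $\sqrt{DG_\pi}$.

**Stack(N).** The first ingredient is a strategy for $K$ arms, with an integer parameter $N$. Each arm $i$ owns a stack of $h_i$ tokens, initially empty, and each token carries a nonnegative value. A round has three steps.

1. Draw arm $i$ with probability proportional to $h_i+2$, and observe the reward $X$.
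2. Put a token of value $X/(h_i+1)$ on top of stack $i$, that is, at position $h_i+1$.
3. If there are now $N$ tokens in total, let $\lambda$ be the smallest value of a top token. Subtract $\lambda$ from every top token, and discard one top token of value zero.

Multiplying all rewards by a positive constant does not change the behavior of this strategy.

**Lift(ε).** Let $\epsilon=2^{-L}$ with $L\ge2$ an integer. For $0\le k\le L$, let $\mathcal B_k$ be a $(2^{-k},B_k)$ coin strategy. Set

$$\Sigma=\sum_{k=0}^L\big(1+2^{-k}B_k\big),\qquad m=\Big\lceil2\log_2\frac{512\,\Sigma}{\epsilon^2}\Big\rceil,\qquad Q=2^m,\qquad N=\frac{4m}\epsilon. \tag{4}$$

Round $t$ belongs to *epoch* $\ell\in\mathbb Z$ if $Q^\ell\le2S_{t-1}<Q^{\ell+1}$. The scales of this epoch are the $2m$ numbers $2^jQ^{\ell-1}$, for $1\le j\le2m$. When an epoch begins, we start a new Stack($N$) whose arms are these scales. For each scale $u$ and each *level* $0\le k\le\lceil\log_2N\rceil$, we also start a new copy of $\mathcal B_{\min(k,L)}$, called copy $(u,k)$.

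One more copy of $\mathcal B_0$, the *scout*, is never restarted. A round is a scout round if $S_{t-1}=0$, and otherwise with probability $\epsilon/(1+\epsilon)$.

- In a scout round, the scout draws $I_t$. It adds $(z_t,I_t,0)$ to its history, whatever the reward.
- In any other round, Stack($N$) draws a scale $u$. If the stack of $u$ has height $h$, the level of $u$ is $k=\lceil\log_2(h+1)\rceil$. Copy $(u,k)$ draws $I_t$, and Stack($N$) receives $X_t$.

In the second case, let $p$ be the probability that scale $u$ had of being used at the start of the round, and let $q_k=2^k/(4N)$. The round is *recorded* with probability $q_k/p$, independently of $I_t$ and $X_t$. If it is, copy $(u,k)$ adds $(z_t,I_t,Y_t)$ to its history, where $Y_t$ is a coin at scale $u$ for $X_t$. Otherwise this history is unchanged. The rule is well defined, because $N+4m=(1+\epsilon)N$ and

$$p\ge\frac{h+2}{(1+\epsilon)^2N}\ge\frac{2^{k-1}}{2N}=q_k.$$

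## 3. Regret

This section proves the reduction, then shows that it cannot be free.

**Theorem 1 (From coins to arbitrary rewards)** *For any problem, and with the notation of Eq. (4), Lift(ε) is $(5\epsilon,\ 257\,m\Sigma/\epsilon)$-multiplicative.*

*In particular, let $D\ge1$ and $\alpha\ge1$, and assume that there is an $(\epsilon,D\epsilon^{-\alpha})$ coin strategy for each $\epsilon\in(0,1]$. Then, for each $\gamma\in(0,\frac12]$, there is a $(\gamma,B)$-multiplicative strategy with*

$$B=O\Big(\frac D\gamma\ln\frac1\gamma\,\ln\frac D\gamma\Big)\ \text{ if }\alpha=1,\qquad B=O\Big(\frac D{\gamma^\alpha}\ln\frac D\gamma\Big)\ \text{ if }\alpha>1.$$

*The hidden constants depend only on $\alpha$.*

The proof rests on two lemmas. The first one describes Stack($N$). We write $H_N=\sum_{j=1}^N1/j$.

**Lemma 2 (A multiplicative bound for Stack(N))** *Consider $K$ arms with arbitrary reward laws on $\mathbb R_+$, and let $h_{i,t}$ be the height of stack $i$ at the start of round $t$. Fix disjoint intervals of rounds $T_1,\dots,T_s$, arms $i_1,\dots,i_s$ and positive numbers $\tau_1,\dots,\tau_s$. In every environment,*

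$$\sum_{j=1}^s\mathbb E\Big[\sum_{t\in T_j}\frac{h_{i_j,t}+2}{h_{i_j,t}+1}\,\mu^{\tau_j}_{i_j,t}\Big]\le\Big(1+\frac{2K}N\Big)\Big(\mathbb E[S]+NH_N\sum_{j=1}^s\tau_j\Big).$$

**Proof** Let $\lambda_t$ be the amount subtracted at round $t$, with $\lambda_t=0$ if step 3 does not apply. Let $W$ be the sum, over all tokens, of position times value. Step 2 increases $W$ by $X_t$. When step 3 applies, the positions of the top tokens sum to $N$, so $W$ decreases by $N\lambda_t$. As $W$ starts at zero and stays nonnegative,

$$N\sum_t\lambda_t\le S. \tag{5}$$

Fix an interval $T$, an arm $i$ and $\tau>0$, and consider the tokens put on stack $i$ during $T$. Those discarded by the end of $T$ have lost their whole value during $T$, and stack $i$ loses at most $\lambda_t$ at round $t$. The others are still at their initial positions, which are distinct and smaller than $N$. Hence

$$\sum_{t\in T}\mathbb I_{I_t=i}\frac{\min(X_t,\tau)}{h_{i,t}+1}\le\sum_{t\in T}\lambda_t+\tau H_N. \tag{6}$$

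Arm $i$ is drawn with probability at least $(h_{i,t}+2)/(N+2K)$. Given the past and $\nu_t$, the term of index $t$ on the left of (6) thus has expectation at least

$$\frac1{N+2K}\cdot\frac{h_{i,t}+2}{h_{i,t}+1}\,\mu^\tau_{i,t}.$$

Take expectations in (6), sum over the intervals, and apply (5). ■

The factor $(h+2)/(h+1)$ is a multiplicative bonus, largest for rarely played arms. In Lift(ε), a scale at level $k$ is played at a rate of order $2^k/N$ and gets a bonus of at least $1+2^{-k}$. A rarely played scale can therefore afford a coarse black box, which learns from few observations.

To analyze a copy, we view the rounds in its history as a game of the coin problem. The environment of this game simulates the true environment and the rest of Lift(ε). It can simulate unrecorded rounds, since the law proposed by the copy is a function of the copy's history and of the context. In a recorded round, it sees the arm and the coin, then draws $X_t$ from its conditional law given them. It ends the game when no further round is to be recorded.

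The second lemma covers the period during which the player has not yet found the scale of its competitor.

**Lemma 3 (The scout)** *For every $\pi\in\Pi$ and $\tau>0$, Lift(ε) satisfies*

$$\mathbb E\Big[\sum_t\mathbb I_{S_{t-1}\le\tau/2}\;\mu^\tau_{\pi,t}\Big]\le\frac{2(1+\epsilon)(2+B_0)}{\epsilon}\,\tau.$$

**Proof** For each scout round, draw a fictitious coin at scale $\tau$ for $X_t$. These coins have no effect on the play. Let $E_t$ be the event that all those drawn before round $t$ equal zero. On $E_t$, the zeros in the scout's history are its true coins at scale $\tau$.

The scout rounds up to and including the first nonzero coin thus form a game of the coin problem, in which the scout earns at most one. As $\mathcal B_0$ is a $(1,B_0)$ coin strategy,

$$\mathbb E\Big[\sum_t\mathbb I_{t\text{ is a scout round}}\,\mathbb I_{E_t}\,\frac{\mu^\tau_{\pi,t}}\tau\Big]\le2+B_0.$$

Given the past, the earlier coins and $(z_t,\nu_t)$, round $t$ is a scout round with probability at least $\epsilon/(1+\epsilon)$. Therefore

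$$\mathbb E\Big[\sum_t\mathbb I_{E_t}\,\mu^\tau_{\pi,t}\Big]\le\frac{(1+\epsilon)(2+B_0)}\epsilon\,\tau.$$

Given the whole actual play, a union bound shows that $E_t$ has probability at least $1-S_{t-1}/\tau$. This is at least $1/2$ when $S_{t-1}\le\tau/2$, and the claim follows. ■

**Proof [Theorem 1]** Fix an environment, a policy $\pi$ and $\tau>0$. We may assume that $\mathbb E[S]$ is finite.

We first note three numerical facts. Since $\epsilon\le1/4$, we have $(1+\epsilon)^3\le1+4\epsilon\le2$. Since $\Sigma\ge L+1\ge3$, we have $m\le19+4L+2\log_2\Sigma\le11\Sigma$, so

$$H_N\le1+\ln(44\Sigma)+L\ln2\le4\Sigma. \tag{7}$$

Finally, $m\ge4$ gives $Q\ge m2^{m/2}\ge512\,m\Sigma/\epsilon^2$, that is,

$$128\,N\Sigma/Q\le\epsilon. \tag{8}$$

*One epoch.* Condition on the history at the moment when epoch $\ell$ begins, and write $\mathbb E_\ell$ for the conditional expectation. In this step, sums range over the rounds of that epoch, and $S^{(\ell)}$ is the reward collected during it.

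Fix one of its scales $u$. At round $t$, let $h_t$ be the height of the stack of $u$ and $k_t$ its level. Let $g_t$ be the average of $\mu^u_{i,t}$ when $i$ follows the law proposed by copy $(u,k_t)$. These quantities are determined before the player's draws at round $t$.

Given the past and $(z_t,\nu_t)$, round $t$ is recorded by copy $(u,k)$ with probability exactly $q_k\mathbb I_{k_t=k}$. If it is recorded, the copy's coin has expectation $g_t/u$, and that of $\pi$ has expectation $\mu^u_{\pi,t}/u$. After multiplication by $u/q_k$, the guarantee of this copy reads

$$\mathbb E_\ell\Big[\sum_t\mathbb I_{k_t=k}\,\mu^u_{\pi,t}\Big]\le\big(1+2^{-\min(k,L)}\big)\,\mathbb E_\ell\Big[\sum_t\mathbb I_{k_t=k}\,g_t\Big]+\frac{B_{\min(k,L)}}{q_k}\,u.$$

If $k_t=k$, then $h_t+1\le2^k$, and hence

$$1+2^{-\min(k,L)}\le(1+\epsilon)(1+2^{-k})\le(1+\epsilon)\frac{h_t+2}{h_t+1}.$$

Moreover, $\sum_kB_{\min(k,L)}/q_k\le4N\big(\sum_{k\le L}2^{-k}B_k+2^{-L}B_L\big)\le8N\Sigma$. Summing over levels gives

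$$\mathbb E_\ell\Big[\sum_t\mu^u_{\pi,t}\Big]\le(1+\epsilon)\,\mathbb E_\ell\Big[\sum_t\frac{h_t+2}{h_t+1}\,g_t\Big]+8N\Sigma u. \tag{9}$$

Each round of the epoch is given to Stack($N$) with probability $1/(1+\epsilon)$. For this strategy, $g_t$ is the mean of arm $u$ truncated at $u$. Lemma 2, with one interval and $2K/N=\epsilon$, yields

$$\mathbb E_\ell\Big[\sum_t\frac{h_t+2}{h_t+1}\,g_t\Big]\le(1+\epsilon)^2\big(\mathbb E_\ell[S^{(\ell)}]+NH_Nu\big).$$

Combining this with (7) and (9), we obtain

$$\mathbb E_\ell\Big[\sum_t\mu^u_{\pi,t}\Big]\le(1+4\epsilon)\,\mathbb E_\ell[S^{(\ell)}]+16N\Sigma u. \tag{10}$$

*All epochs.* Call a round *early* if $S_{t-1}=0$ or if its epoch satisfies $Q^{\ell+1}<\tau$. Early rounds have $S_{t-1}\le\tau/2$. By Lemma 3 and $2+B_0\le\Sigma$, they contribute at most $3\Sigma\tau/\epsilon$ to the left side of (1).

In any other epoch, the largest scale $Q^{\ell+1}$ is at least $\tau$. Let $u_\ell$ be its smallest scale with $u_\ell\ge\tau$, so that $\mu^\tau_{\pi,t}\le\mu^{u_\ell}_{\pi,t}$. Exactly two integers $\ell$ satisfy $Q^{\ell-1}<\tau\le Q^{\ell+1}$, and for them $u_\ell\le2\tau$. For larger $\ell$, we have $u_\ell=2Q^{\ell-1}$.

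An epoch that is actually visited satisfies $Q^\ell\le2S$. Summing a geometric series, the visited epochs that are not early therefore satisfy

$$\sum_\ell u_\ell\le4\tau+\frac{8S}Q.$$

Apply (10) to each of them with $u=u_\ell$, take expectations and sum. With (8) and $N=4m/\epsilon$, this gives

$$\begin{aligned}
\mathbb E\Big[\sum_t\mu^\tau_{\pi,t}\Big]&\le\Big(1+4\epsilon+\frac{128N\Sigma}Q\Big)\mathbb E[S]+64N\Sigma\tau+\frac{3\Sigma}\epsilon\tau\\
&\le(1+5\epsilon)\,\mathbb E[S]+\frac{257\,m\Sigma}\epsilon\,\tau.
\end{aligned}$$

For the second statement, take $L=\lceil\log_2(5/\gamma)\rceil$ and $B_k=D2^{k\alpha}$. Then $\Sigma\le2D(L+1)$ if $\alpha=1$, and $\Sigma=O(D\gamma^{1-\alpha})$ if $\alpha>1$. In both cases, $m=O(\ln(D/\gamma))$. ■

**Remark 4 (About the converse)** *Suppose that $\mathcal F$ contains the pairs of its coin problem, as it does for the two problems of Sec. 5. Taking $\tau=1$ shows that a $(\gamma,B)$-multiplicative strategy is also a $(\gamma,B)$ coin strategy. If $D\epsilon^{-\alpha}$ is the optimal rate for coins, Theorem 1 is thus optimal up to its logarithmic factors. Without any assumption on the rate, such a problem has multiplicative strategies for every $\gamma$, with $B$ independent of $n$, if and only if it has coin strategies with the same property.*

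The logarithms cannot all be removed. With two arms and the two constant policies, Sec. 5 gives an $(\epsilon,3/\epsilon)$ coin strategy, while Lemma 2 gives $B=O(\gamma^{-1}\ln\gamma^{-1})$ for arbitrary rewards. The latter order is exact.

**Theorem 5 (A logarithm is necessary)** *Consider two arms with arbitrary reward laws on $\mathbb R_+$ and the two constant policies. Let $\gamma<1/100$. If a $(\gamma,B)$-multiplicative strategy exists for every $n$, then*

$$B\ge\frac1{128\gamma}\ln\frac1{100\gamma}.$$

**Proof** Fix $c\in(0,1/2]$ and draw a hidden arm $J\in\{1,2\}$ with $P(J=2)=8\gamma$. Let $w_t$ be the posterior probability of $J=2$ given the observations before round $t$, and let $\rho_t=2\gamma/w_t$. The game ends as soon as $w_t\notin(4\gamma,1/4)$, so $\rho_t\le1/2$ in every round played.

Arm 1 always pays $c$. Arm 2 is Bernoulli, with mean $c(1+\rho_t)$ if $J=2$ and $c(1-\rho_t)$ if $J=1$. Bayes' rule computes $w_t$ recursively from the history, so each value of $J$ defines a valid environment.

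Let $T$ be the number of rounds played, and let $C=\mathbb E[\sum_tc\rho_t\mathbb I_{I_t=2}]$. Given the observations, arm $J$ has mean $c(1+w_t\rho_t)=c(1+2\gamma)$. Arm 2 has mean $c(1-\rho_t(1-2w_t))\le c(1-\rho_t/2)$.

Apply (1) against arm $J$, with $\tau=c$ if $J=1$ and $\tau=1$ if $J=2$, and average over $J$:

$$c(1+2\gamma)\mathbb E[T]\le(1+\gamma)\big(c\,\mathbb E[T]-C/2\big)+B(c+8\gamma).$$

It follows that

$$c\gamma\,\mathbb E[T]+C/2\le B(c+8\gamma). \tag{11}$$

In particular, $P(T=n)\le\mathbb E[T]/n$ tends to zero as $n\to\infty$.

Let $\mathcal H$ be the binary entropy and $\mathrm{kl}$ the Bernoulli relative entropy. Playing arm 1 leaves $w_t$ unchanged. Playing arm 2 decreases $\mathcal H(w_t)$, in expectation, by the mutual information between $J$ and the reward. This information is at most the average divergence to any fixed law, which we take to be the law under $J=1$. Using $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, it is at most

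$$w_t\,\mathrm{kl}\big(c(1+\rho_t),c(1-\rho_t)\big)\le16\,c\,w_t\rho_t^2=32\gamma\,c\rho_t.$$

Summing over rounds and using (11), we get

$$\mathcal H(8\gamma)-\mathbb E[\mathcal H(w_{T+1})]\le32\gamma C\le64\gamma B(c+8\gamma). \tag{12}$$

Let $\phi$ be the affine function that agrees with $\mathcal H$ at $4\gamma$ and at $1/4$. By concavity, $\mathcal H\le\phi$ outside $(4\gamma,1/4)$, and the slope of $\phi$ is at most $4\mathcal H(1/4)<\ln10$. Since $(w_t)$ is a martingale,

$$\mathbb E[\mathcal H(w_{T+1})]\le\phi(8\gamma)+P(T=n)\ln2.$$

Concavity also gives

$$\mathcal H(8\gamma)-\phi(8\gamma)\ge4\gamma\Big(\ln\frac{1-8\gamma}{8\gamma}-\ln10\Big)\ge4\gamma\ln\frac1{100\gamma}.$$

Insert these two bounds in (12), let $n\to\infty$, and then let $c\to0$. We obtain $4\gamma\ln\frac1{100\gamma}\le512\gamma^2B$. ■

## 4. Discussion

Table 1 lists the closest results known to us. They are not all comparable. Chen and Zhang (2024) also treat signed rewards and Markov decision processes. Γ-UCB has logarithmic regret on a fixed instance, which Lift(ε) does not. Hadiji and Stoltz (2023) show that a trade-off of this kind already arises when adapting to an unknown range.

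| | Problem | Assumption on size | The bound scales with |
|---|---|---|---|
| Auer et al. (2002) | $K$ arms, finite $\Pi$ | known common range | this range |
| Geist (2015) | $K$ i.i.d. Gamma arms | known lower bound on form factors | the best mean |
| Bubeck et al. (2017) | $K$ arms | known range for each arm | the competitor's range |
| Chen and Zhang (2024) | $K$ arms | none | the largest reward of any arm |
| Genalti and Metelli (2026) | $K$ i.i.d. arms | unknown common moment bound | this bound |
| Lift(ε) | any, given coin strategies | none | the competitor's tail, Eq. (3) |

Table 1: Comparison of settings and guarantees.

The problem of Bubeck et al. (2017) is the nearest to ours. They seek multiplicative bounds whose additive term is proportional to the range of the competitor. With $K$ arms and known ranges, they obtain a regret of order $\sqrt n$ against the best arm and $n^{2/3}$ against every arm. Lemma 2 gives the order $\sqrt{n\ln n}$ against every arm without knowing the ranges. Its bonus is what allows Theorem 1 to treat whole learning strategies as arms.

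Running strategies under a master that favors the rarely played ones is the corralling idea of Agarwal et al. (2017). When the unknown quantity is the size of the policy class, such a combination has a polynomial cost (Marinov and Zimmert, 2021). For the rates in Theorem 1, the cost is only polylogarithmic when the unknown quantity is the scale of nonnegative rewards.

Other ingredients also have precedents. Replacing a bounded reward by a coin appears in Agrawal and Goyal (2012). Benchmarks that rule out one dominant term are standard in competitive auctions (Goldberg et al., 2006). Step 3 of Stack($N$) resembles the Landlord caching rule (Young, 2002), with rent charged to top tokens only. The proof of Theorem 5 combines an entropy potential, as in Russo and Van Roy (2016), with an adversary that reacts to the player's exploration, as in Marinov and Zimmert (2021).

The reduction has limits. Its guarantee holds in expectation and its constants are large. It is also useful only if the coin problem keeps enough structure. Concavity survives truncation, but linearity of the means, for example, does not.

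## 5. Examples

To apply Theorem 1, one only has to handle coins. We do so for two problems, then return to Gamma rewards.

**Contextual bandits.** Take $K$ arms, arbitrary reward laws, and a finite class $\Pi$ with at least two policies. For coins, we use a variant of Exp4 (Auer et al., 2002). Let $\theta=\epsilon/K$, and give each policy the initial weight $1/|\Pi|$. Let $v_i$ be the share of the total weight that recommends arm $i$, and draw $i$ with probability $(v_i+\theta)/(1+\epsilon)$. If the coin is one, multiply the weight of each policy recommending $i$ by $1+\theta/v_i$.

Each success multiplies the total weight by at most $1+\theta$, so every log-weight ends at most at $\theta S$. Since $\ln(1+\theta/v)\ge\theta/(v+\theta)$, the log-weight of $\pi$ grows in expectation by at least $\theta\mu_{\pi,t}/(1+\epsilon)$ at round $t$. Hence

$$G_\pi\le(1+\epsilon)\,\mathbb E[S]+\frac{2K\ln|\Pi|}\epsilon.$$

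Theorem 1 applies with $\alpha=1$ and $D=2K\ln|\Pi|$. By (2), on any table of nonnegative rewards, the player earns in expectation a fraction $1/(1+\gamma)$ of the total of each policy without its $\tilde O(K\ln|\Pi|/\gamma)$ largest rewards. Here $\tilde O$ hides logarithmic factors. This number depends neither on the horizon nor on the rewards.

**Concave rewards.** Let $\mathcal A\subset\mathbb R^d$ be compact and convex, lying between the centered balls of radii $r$ and $R$. Policies are constant. We require that $i\mapsto\mu^\tau_{i,t}$ be concave for every $\tau$. This holds when the reward is the value of a random nonnegative concave function, with no uniform bound or Lipschitz constant. The coins then have concave means $f_t:\mathcal A\to[0,1]$.

We adapt the method of Flaxman et al. (2005). Let $\delta=\epsilon/3$, and let $V_t$ have density proportional to $(1-\|v\|^2)^2$ on the unit ball. Keep a point $x_t\in(1-\delta)\mathcal A$, with $x_1=0$, and play $x_t+\delta rV_t$.

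The coin $Y_t$ has mean $\bar f_t(x_t)$, where $\bar f_t(x)$ is the average of $f_t(x+\delta rV_t)$ over $V_t$. This function is concave, and nonnegativity gives $\bar f_t((1-\delta)x)\ge(1-\delta)f_t(x)$ for $x\in\mathcal A$. Differentiating the density shows that

$$\xi_t=\frac{4Y_tV_t}{\delta r(1-\|V_t\|^2)}$$

has conditional mean $\nabla\bar f_t(x_t)$. The average of $f_t$ over a sphere centered at $x_t$ is nonincreasing in the radius, while $\|v\|/(1-\|v\|^2)$ is increasing. Chebyshev's association inequality and a radial integration thus bound the conditional mean of $\|\xi_t\|^2$ by

$$\frac{\bar f_t(x_t)}{\delta^2r^2}\,\mathbb E\Big[\frac{16\|V_t\|^2}{(1-\|V_t\|^2)^2}\Big]=\frac{2d(d+4)}{\delta^2r^2}\,\bar f_t(x_t).$$

Update $x_t$ by projected gradient ascent along $\xi_t$, with step $\theta=\delta^3r^2/(d(d+4))$. For every $x\in(1-\delta)\mathcal A$, this ensures that $\sum_t\langle\xi_t,x-x_t\rangle\le R^2/(2\theta)+\frac\theta2\sum_t\|\xi_t\|^2$ (Zinkevich, 2003). Taking expectations and using concavity,

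$$(1-\delta)\,G_\pi\le(1+\delta)\,\mathbb E[S]+\frac{d(d+4)R^2}{2\delta^3r^2}.$$

As $(1+\delta)/(1-\delta)\le1+\epsilon$, Theorem 1 applies with $\alpha=3$ and $D=21\,d(d+4)R^2/r^2$.

**Gamma rewards.** In any problem, suppose that the rewards of one policy $\pi$ follow laws $\Gamma(a_t,b_t)$, with form factors $a_t\ge a_0$ and means $a_tb_t\le\mu_*$. The parameters may change at every round, and the other rewards need not be Gamma. Assume that $a_0\le1$ and $n\ge2$.

Let $s=a_0/(2\mu_*)$. As $sb_t\le1/2$, such a reward satisfies $\ln\mathbb E[e^{sX}]=-a_t\ln(1-sb_t)\le2sa_tb_t\le1$. The inequality $(x-\tau)_+\le e^{s(x-\tau)-1}/s$, with $\tau=(\ln n)/s$, then gives $\mathbb E[(X-\tau)_+]\le1/(sn)$. By (3), every $(\gamma,B)$-multiplicative strategy satisfies

$$R_n(\pi)\le\mu_*\Big(\gamma n+\frac{2(B\ln n+1)}{a_0}\Big).$$

As with Γ-UCB, the bound is proportional to $\mu_*$, and tuning requires no scale. The regret is $\tilde O(\mu_*\sqrt{nK\ln|\Pi|/a_0})$ for contextual bandits and $\tilde O(\mu_*(D/a_0)^{1/4}n^{3/4})$ for concave rewards.

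## 6. Conclusion

We have shown that multiplicative guarantees need no condition on the cumulant generating function, provided that the competitor's largest rewards are set aside. Any bandit problem with nonnegative rewards reduces to its coin problem. For the usual rates, the reduction costs at most two logarithmic factors, and one is already necessary with two arms.

We do not know whether the factor $m$, which counts the scales used in an epoch, can be removed. The lower bound also uses an adaptive environment, so a general reduction with a constant loss may exist when rewards are fixed in advance.
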